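\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cd}{c_{\rm diag}}
\newcommand{\cg}{c_{\rm gen}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax rates of testing in linear inverse problems over symmetric convex classes: the exact range of exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal detection in $l_2$ norm for a linear inverse problem in Gaussian white noise. The operator is known and bounded. The signal belongs to a bounded symmetric convex class, which need not be related to the singular vectors of the operator. Suppose that the estimation risk, the modulus of continuity and the separation rate decay with positive exponents $a$, $b$ and $c$ in the noise level. We determine exactly which triples $(a,b,c)$ occur, for general classes and for classes of any given Rademacher type. For general classes, the smallest value of $c$ has two elbows, at $a=1/2$ and $a=2/3$. When $2/3<a<b<1$, some problems are polynomially harder to test than every problem with the same $a$ and $b$ whose class is invariant under sign changes in the singular basis. The upper bounds on the separation rate are non-asymptotic and contain logarithmic factors.
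\end{abstract}

\section{Introduction}

Suppose that we observe the sequence
\begin{equation}\label{model}
Y_j=(T\theta)_j+\sigma\epsilon_j,\qquad j\ge1,
\end{equation}
where the $\epsilon_j$ are independent standard Gaussian variables, $\sigma>0$ is known, and $T$ is a known linear operator on $l_2$ with $\|T\|\le1$. We want to decide whether $\theta=0$. After a choice of bases and a rescaling, any white noise inverse problem with a bounded operator between separable Hilbert spaces has this form.

The signal lies in a \emph{class} $\F\neq\{0\}$, by which we always mean a closed, convex, symmetric subset of the unit ball of $l_2$. The pair $(T,\F)$ is called a \emph{problem}. It is \emph{diagonal} if $T={\rm diag}(T_j)$ with $0<T_j\le1$ and $\F$ is invariant under changes of signs of the coordinates. A diagonal problem is a sequence model with heterogeneous variances $\sigma^2T_j^{-2}$, and ellipsoids and convex $l_p$-bodies are the usual examples.

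Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and write $\|\cdot\|$ for the $l_2$ norm. The \emph{minimax rate of testing} $\rho(\sigma)$ is the infimum of the radii $r$ for which some level-$\alpha$ test, possibly randomized, has power at least $1-\beta$ at every $\theta\in\F$ with $\|\theta\|\ge r$. We compare it with the minimax estimation risk and with the modulus of continuity (see \cite{Do94}),
$$\R(\sigma)=\inf_{\hat\theta}\sup_{\theta\in\F}\big(\EE_\theta\|\hat\theta-\theta\|^2\big)^{1/2},\qquad
\omega(\sigma)=\sup\{\|\theta\|:\theta\in\F,\ \|T\theta\|\le\sigma\}.$$
These are the two quantities that the statistical and the deterministic theories of inverse problems aim to compute. We say that the problem has \emph{exponents} $(a,b,c)$ if, as $\sigma\to0$,
$$\R(\sigma)=\sigma^{a+o(1)},\qquad\omega(\sigma)=\sigma^{b+o(1)},\qquad\rho(\sigma)=\sigma^{c+o(1)}.$$
Elementary arguments give $a\le c\le b\le1$. Our question is what else $a$ and $b$ say about $c$.\vskip .1in

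Minimax testing was developed by Ingster \cite{Ing}. We refer to Lepski and Spokoiny \cite{LS} for irregular alternatives and to Baraud \cite{Bar} for the non-asymptotic theory. For inverse problems, Laurent, Loubes and Marteau \cite{LLM} and Ingster, Sapatinas and Suslina \cite{ISS} computed rates over ellipsoids and $l_p$-bodies. Multidimensional models and general source conditions are treated in \cite{ILM,MM}. All these classes are defined through the singular basis of the operator. In \cite{ISS}, testing and estimation are compared example by example.

For $T=I$, Gerber and Polyanskiy \cite{GP} noticed a relation between sample complexities which reads $c=2a/(1+a)$ in our notation. It holds for quadratically convex classes invariant under sign changes \cite{LN,JP}. Jia and Polyanskiy \cite{JP} proved the half corresponding to $c\le2a/(1+a)$ without quadratic convexity, up to a factor logarithmic in an effective dimension. They also showed that the other half fails for an $l_1$-body. Recently, Abdalla, Paouris and Vershynin \cite{APV} and Zheng and Wang \cite{ZW} studied arbitrary sets of alternatives, and \cite{ZW} expresses the detection radius, up to constants, as an optimization over all priors. That formula does not compare testing with estimation or with stability.\vskip .1in

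We answer the question completely when $a>0$. A triple with $0<a\le b\le1$ is the triple of exponents of some problem if and only if
$$\cg\le c\le\min\Big(b,\frac{2a}{1+a}\Big),$$
where
\begin{equation}\label{intro}
\cg=\begin{cases}
a,& a\le 1/2,\\[1mm]
\dfrac{b(3a-1)}{2a+b-1},& 1/2\le a\le 2/3,\\[3mm]
\dfrac{b(3a-b)}{a+b+ab-b^2},& a\ge 2/3.
\end{cases}
\end{equation}
For diagonal problems the same statement holds, except that the second expression applies for all $a\ge1/2$. The third expression is strictly smaller when $2/3<a<b<1$. This regime is therefore invisible both in direct problems, where $b=1$, and in diagonal ones. We prove the corresponding result for classes of each type $p\in[1,2]$. The results concern the $l_2$ norm, the logarithmic factors are not optimized, and we make no claim on the computational cost of the tests.\vskip .1in

Section 2 contains the lower bounds on $\rho$ and Section 3 the upper bounds. They are combined in Section 4. The proofs are in Section 5, except for two lemmas proved in Section 6.

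We finish with some notation. Let $\|\cdot\|_\F$ be the gauge of $\F$. The class has \emph{type} $p\in[1,2]$, with constant $\tau\ge1$, if
$$\EE\Big\|\sum_i\varepsilon_i\theta_i\Big\|_\F^p\le\tau^p\sum_i\|\theta_i\|_\F^p$$
for all finite families in its span, the $\varepsilon_i$ being independent random signs. Every class has type $1$, ellipsoids have type $2$, and $l_p$-bodies have type $p$. We put
$$\nu=2/p-1\in[0,1],\qquad L_\sigma=\log(e/\sigma).$$
Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\preceq$ is the usual order on symmetric operators. The constant $C$ may change from line to line and never depends on $\sigma$.

\section{Lower bounds}

Our first bound holds for every problem. It limits the advantage of testing over estimation.

\begin{prop}\label{p:low}
There is $C=C(\alpha,\beta)$ such that, for every problem and every $\sigma>0$, the risk $r=\R(\sigma)$ satisfies
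$$\rho\big(\sqrt{\sigma r}\big)\ge\frac{r}{C\sqrt{\log(e/r)}}.$$
\end{prop}

This is the analogue in our setting of the inequality of \cite{JP}. We next exhibit problems where the advantage is small. For $1\le p\le2$ and $0<a\le b\le1$, define
$$\gamma_0=\max\{0,\,a-\nu(1-a)\},\qquad\kappa=\frac{b}{b+2\nu(1-b)},\qquad
\gamma_1=\min\Big\{\gamma_0,\ \kappa\gamma_0+(1-\kappa)\frac a2\Big\},$$
and
\begin{equation}\label{defc}
\cd(a,b)=\frac{b(a+\gamma_0)}{b+\gamma_0},\qquad\cg(a,b)=\frac{b(a+\gamma_1)}{b+\gamma_1}.
\end{equation}
Both functions are continuous, and $a\le\cg\le\cd\le b$. For $p=1$, $\cg$ is given by (\ref{intro}).

\begin{theo}\label{t:low}
Let $1\le p\le2$ and $0<a\le b\le1$.
\begin{enumerate}
\item[(i)] There are a diagonal problem of type $p$ and a constant $C$ such that, with $c=\cd(a,b)$ and for all $0<\sigma<1$,
\begin{equation}\label{hard}
\R(\sigma)\le CL_\sigma\sigma^a,\qquad\omega(\sigma)\le CL_\sigma\sigma^b,\qquad\rho(\sigma)\ge\frac{\sigma^c}{CL_\sigma}.
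\end{equation}
\item[(ii)] There is a problem of type $p$ for which (\ref{hard}) holds with $c=\cg(a,b)$.
\end{enumerate}
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item The operator in (ii) is still a diagonal matrix with entries in $]0,1]$. The example thus lies in the heteroscedastic model of \cite{LLM}, and only the invariance of the class under sign changes is lost.
\item In that example, the class ties a group of noisy coordinates, which carry most of the norm, to a larger group of more accurate ones. The second group improves the modulus of continuity, but it carries too sparse a signal to help detection.
\end{enumerate}

\section{Upper bounds}

The next theorem is the main step of the paper. It makes no assumption on the form of $\omega$ or $\R$.

\begin{theo}\label{t:up}
Let $\F$ have type $p$ with constant $\tau$, and let $0<\sigma<1$. For $m,D\ge1$, put $u=\sigma m^{-\nu/2}\big(D\min(m,D)\big)^{1/4}$. There is $C=C(\alpha,\beta,\tau)$ such that
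\begin{equation}\label{up}
\rho(\sigma)\le C\sup_{m,D\ge1}\log^C\!\Big(\frac{em}{\sigma}\Big)
\min\Big\{\omega(\sigma\sqrt D),\ m^{\nu/2}\omega(u),\ m^{\nu/2}\R\Big(\frac{u}{\sqrt{mD}}\Big)\Big\}.
\end{equation}
If the problem is diagonal, then
\begin{equation}\label{updiag}
\rho(\sigma)\le C\sup_{m\ge1}\log^C\!\Big(\frac{em}{\sigma}\Big)
\min\Big\{\omega(\sigma\sqrt m),\ m^{\nu/2}\R\big(\sigma m^{-1/p}\big)\Big\}.
\end{equation}
\end{theo}

These bounds are useful when the term involving $\R$ decays with $m$. For power laws, this is the condition $\gamma_0>0$.

\begin{cor}\label{c:up}
Let $\F$ have type $p$. Assume that $\R(\sigma)\le C_1\sigma^a$ and $\omega(\sigma)\le C_1\sigma^b$ for all $\sigma>0$, where $0<a\le b\le1$. Then
$$\rho(\sigma)\le CL_\sigma^C\,\sigma^{\cg(a,b)},\qquad0<\sigma<1,$$
where $C$ depends only on $\alpha,\beta,p,\tau,a,b,C_1$. For a diagonal problem, $\cg$ can be replaced by $\cd$.
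\end{cor}

\noindent{\bf Comments:}
\begin{enumerate}
\item The corollary turns any estimator and any H\"older stability estimate into a rate of testing. No singular value decomposition is needed.
\item Theorem \ref{t:up} is proved by duality. If testing is impossible, some prior on $\F$ is hidden in the noise. From $m$ independent copies of this prior we build a nearly Gaussian vector in $\F$, of dimension about $mD$, whose image under $T$ is small. This vector forces both $\omega$ and $\R$ to be large.
\end{enumerate}

\section{Minimax rates over convex classes}

The bounds of the two previous sections match.

\begin{theo}\label{t:main}
Let $1\le p\le2$ and $0<a\le b\le1$. There is a problem of type $p$ with exponents $(a,b,c)$ if and only if
$$\cg(a,b)\le c\le\min\Big(b,\frac{2a}{1+a}\Big).$$
There is a diagonal problem of type $p$ with these exponents if and only if the same condition holds with $\cd$ in place of $\cg$.
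\end{theo}

For $p<2$ and $a<b<1$, the smallest testing exponent behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Estimation exponent & Smallest $c$ & Attained by a diagonal problem\\
\hline
$a\le1-\frac p2$ & $a=\cg=\cd$ & yes\\
$1-\frac p2<a\le\frac{4-2p}{4-p}$ & $a<\cg=\cd$ & yes\\
$a>\frac{4-2p}{4-p}$ & $a<\cg<\cd$ & no\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Comments:}
\begin{enumerate}
\item For $p=2$, we get the harmonic mean $\cg=\cd=2ab/(a+b)$. For $T_j=j^{-t}$ and the ellipsoid with weights $j^s$, one has $a=s/(s+t+1/2)$ and $b=s/(s+t)$. Their harmonic mean $s/(s+t+1/4)$ is the exponent found in \cite{LLM}. Mildly ill-posed Sobolev problems are thus the hardest of type $2$ for their values of $a$ and $b$.
\item For $T_j=j^{-t}$ and the $l_p$-body with weights $j^s$, the last corollary of \cite{LLM} assumes $s>t(2/p-1)$. With the classical estimation exponent $a=(s+1/p-1/2)/(s+t+1/p)$ (see \cite{Do95}), this inequality is equivalent to $a>1-p/2$. It is the first elbow in the table.
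\end{enumerate}

\section{Proofs}

We use the following standard facts. Each of the functions $\varphi=\omega,\rho,\R$ is non-decreasing, and
\begin{equation}\label{basic}
\varphi(s\sigma)\le s\,\varphi(\sigma)\quad(s\ge1),\qquad\qquad C^{-1}\omega(\sigma)\le\rho(\sigma)\le C\R(\sigma),
\end{equation}
with $C=C(\alpha,\beta)$. The first inequality comes from $\F/s\subset\F$. The second is the two-point bound, and the third is obtained by rejecting when $\|\hat\theta\|$ is large. Moreover, $\|x\|\le\max(1,\|Tx\|/u)\,\omega(u)$ for $x\in\F$ and $u>0$. A random vector $x$ in $\F$ therefore satisfies
\begin{equation}\label{mod}
\EE\|x\|^2\le\big(1+\EE\|Tx\|^2/u^2\big)\,\omega(u)^2.
\end{equation}

\subsection{Proof of the lower bounds}

Let $\theta,\theta'$ be drawn independently from a prior. The average power of a level-$\alpha$ test under this prior is at most $\alpha+\frac12\sqrt{\chi^2}$, where (see \cite{Ing,Bar})
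\begin{equation}\label{chi}
\chi^2=\EE\exp\big(\ip{T\theta}{T\theta'}/\sigma^2\big)-1.
\end{equation}

\subsubsection{Proof of Proposition \ref{p:low}}

The estimators with values in $\F$ form a weakly compact convex subset of $L_2(\PP_0;l_2)$, on which each risk is convex and lower semicontinuous. By the minimax theorem, there is a finitely supported prior on $\F$ for which $\Delta=\theta-\EE[\theta|Y]$ satisfies $\EE\|\Delta\|^2\ge r^2/2$. Note that $\Delta\in2\F$ and $0<r\le1$.

For $v\in l_2$ we have $\ip v{T\Delta}=\sigma(\EE[\ip v\epsilon|Y]-\ip v\epsilon)$. The Cauchy--Schwarz and Jensen inequalities give
$$\EE\exp\ip v{T\Delta}\le\exp(2\sigma^2\|v\|^2).$$
The interval $]r/2,2]$ is covered by at most $4/r$ intervals $]u,2u]$ with $u\ge r/2$. For one of them, the event $\{u<\|\Delta\|\le2u\}$ has probability at least $r^3/64$. Let $x$ have the law of $r\Delta/(4u)$ given this event. Then $x\in\F$, $r/4\le\|x\|\le r/2$, and
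$$\EE\exp\ip v{Tx}\le64r^{-3}\exp(\sigma^2\|v\|^2/2).$$
Take $v=Tx'/(\sigma r)$, where $x'$ is an independent copy of $x$. By Jensen's inequality, for $L\ge1$,
$$\EE\exp\Big(\frac{\ip{Tx}{Tx'}}{L\sigma r}\Big)\le\big(64e^{1/8}r^{-3}\big)^{1/L}.$$
With $L=C\log(e/r)$ and $C$ large, (\ref{chi}) yields $\rho(\sqrt{L\sigma r})\ge r/4$. We conclude by (\ref{basic}).

\subsubsection{Proof of Theorem \ref{t:low}}

In case (i), let $\gamma=\gamma_0$. In case (ii), let $\gamma=\gamma_1$. There we may assume that $\gamma_0>a/2$, since otherwise $\gamma_1=\gamma_0$ and (i) applies. Then
\begin{equation}\label{gam}
\gamma=a/2+\kappa(\gamma_0-a/2)\qquad\text{in case (ii)}.
\end{equation}
In both cases $c=b(a+\gamma)/(b+\gamma)$. We first build a finite-dimensional block which is hard to test at a given noise level $\sigma_0<1$. The constants will not depend on $\sigma_0$.

\medskip\noindent{\bf Construction of a block.} Put
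$$r=\sigma_0^c,\qquad D=\big\lfloor\sigma_0^{2(c/b-1)}\big\rfloor,\qquad m=\lfloor D^\kappa\rfloor,\qquad k=mD,\qquad n=D^2,$$
$$h=\sigma_0\sqrt D,\qquad h'=\sigma_0k^{1/4},\qquad\lambda=m^{-\nu/2}.$$
Then $D\le k\le n$, and
\begin{equation}\label{param}
h'\le h\le r\le2h^b,\qquad rD^{\gamma/2}\le\sigma_0^a.
\end{equation}
Let $\Gamma$ be a $k\times n$ matrix such that
\begin{equation}\label{rip}
\|\Gamma z\|\le\max\big(\|z\|,\|z\|_1/\sqrt k\big)\qquad\text{for all }z\in\RR^n.
\end{equation}
In case (i) we take $\Gamma=0$. In case (ii) it is chosen below. Consider on $\RR^n$ the norms
$$N_0(z)=\max\big(\|z\|,\|z\|_1/\sqrt D\big),\qquad N_1(z)=\Big(\frac{\|z\|^2+\|\Gamma z\|^2}2\Big)^{1/2}\le N_0(z).$$
Let $N=N_0$ if $p=1$ and $N=N_1$ if $p=2$. For $1<p<2$, let $N$ be the real interpolation norm $(N_0,N_1)_{1-\nu,p}$, multiplied by a constant depending on $p$ so that $N\le N_0$.

The unit ball $\Z$ of $N$ has type $p$, with a constant depending only on $p$. Indeed, the map $(z_i)\mapsto\sum\varepsilon_iz_i$ is a contraction from $l_1(N_0)$ to $L_1(N_0)$ and from $l_2(N_1)$ to $L_2(N_1)$. Moreover $(L_1(N_0),L_2(N_1))_{1-\nu,p}=L_p(N)$ on any measure space, with constants depending only on $p$ (Lions and Peetre \cite{LP}). If $\Gamma=0$, then $\Z$ is invariant under sign changes.

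By the definition of $N$, for every $t>0$ each $z\in\Z$ can be written
\begin{equation}\label{dec}
z=z_0+z_1,\qquad N_0(z_0)\le Ct^{1-\nu},\qquad N_1(z_1)\le Ct^{-\nu}.
\end{equation}
Taking $t=1$, and then $t=\sqrt m$ together with (\ref{rip}), we obtain
\begin{equation}\label{tie}
\|z\|+\|\Gamma z\|\le C,\qquad\|\Gamma z\|\le\|z\|+C\lambda\qquad(z\in\Z).
\end{equation}
The signals of the block are indexed by $z\in\Z$:
$$\begin{array}{lll}
\text{case (i):}&\theta=rz\in\RR^n,&T\theta=hz,\\[1mm]
\text{case (ii):}&\theta=(r\Gamma z,hz)\in\RR^{k+n},\quad&T\theta=(h'\Gamma z,hz).
\end{array}$$
The operator $T$ is diagonal, with entries $h/r$ in case (i), and $h'/r$ and $1$ in case (ii).

\medskip\noindent{\bf Testing on a block.} Split the $n$ coordinates into $D$ groups of size $D$. Independently in each group, choose one coordinate uniformly and give it the value $\pm D^{-1/2}$ with a random sign. The resulting vector $z$ has $\|z\|=N_0(z)=1$. For an independent copy $z'$, the variable $D|\ip z{z'}|$ is bounded by a binomial variable with parameters $(D,1/D)$. Hence
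\begin{equation}\label{bin}
\EE\exp\big(sD|\ip z{z'}|\big)\le\exp(e^s-1),\qquad s\ge0.
\end{equation}
Our prior is the law of the signal indexed by $\eta z$, for a small $\eta=\eta(\alpha,\beta)\le1/2$. In case (i), (\ref{chi}) and (\ref{bin}) give $\rho(\sigma_0)\ge\eta r$.

In case (ii), let $G$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. Put $\Lambda=4(1+\sqrt{2\log2n})$ and $\Gamma=G/\Lambda$. Chevet's inequality \cite{Gor} states that, for $S\subset\RR^n$ and a standard Gaussian vector $g$,
$$\EE\sup_{x\in S}\|Gx\|\le\sup_{x\in S}\|x\|+k^{-1/2}\,\EE\sup_{x\in S}\ip gx.$$
For $S=\{\|x\|\le1,\ \|x\|_1\le\sqrt k\}$, the right side is at most $\Lambda/4$. So (\ref{rip}) holds with probability at least $3/4$.

If $\xi,\xi'$ are standard Gaussian variables with correlation $\varrho$, and $0\le t\le1/5$, then
$$\EE e^{t\xi\xi'}=\big(1-2t\varrho-t^2(1-\varrho^2)\big)^{-1/2}\le e^{2t|\varrho|+t^2}.$$
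We apply this to the $k$ rows of $G$, with $t=\eta^2/(\Lambda^2\sqrt k)$ and $\varrho=\ip z{z'}$. Since $\sqrt k\le D$, (\ref{bin}) gives, at noise level $\sigma_0$,
$$\EE_G\chi^2=\EE\exp\Big(\eta^2\sqrt k\ip{\Gamma z}{\Gamma z'}+\eta^2D\ip z{z'}\Big)-1\le\exp\big(\eta^4+e^{3\eta^2}-1\big)-1\le C\eta^2.$$
Also $\PP(\|Gz\|\le\eta)\le(e\eta^2)^{k/2}\le2\eta$. By Markov's inequality, we can fix $G$ so that (\ref{rip}) holds, $\chi^2\le4C\eta^2$, and $\{\|Gz\|\le\eta\}$ has prior probability at most $8\eta$. For $\eta$ small, every level-$\alpha$ test then has power less than $1-\beta$ at some point of the prior with $\|Gz\|>\eta$. Thus, in both cases,
\begin{equation}\label{blocktest}
\rho(\sigma_0)\ge\frac r{C\sqrt{\log2n}}.
\end{equation}

\noindent{\bf The modulus of a block.} Let $\|T\theta\|\le\sigma<1$. In case (i), (\ref{param}) gives $\|\theta\|\le Cr\min(1,\sigma/h)\le Cr(\sigma/h)^b\le C\sigma^b$. In case (ii), $h\|z\|\le\sigma\le\sigma^b$, and by (\ref{tie})
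$$r\|\Gamma z\|\le Cr\Big[\min\Big(1,\frac\sigma h\Big)+\min\Big(\lambda,\frac\sigma{h'}\Big)\Big]
\le Cr\Big(\frac\sigma h\Big)^b\Big[1+\lambda^{1-b}\Big(\frac Dm\Big)^{b/4}\Big].$$
By the definition of $\kappa$, we have $\lambda^{1-b}(D/m)^{b/4}=(D/m^{1/\kappa})^{b/4}\le C$. So $\omega(\sigma)\le C\sigma^b$ in both cases.

\medskip\noindent{\bf Estimation on a block.} Let $v=\sigma/\sigma_0$ and $a_0=\nu/(1+\nu)$. The data provide $z+vD^{-1/2}\epsilon$. Let $\hat z\in\Z$ be closest to this vector in the supremum norm, and put $\Delta=\hat z-z\in2\Z$. Then $\|\Delta\|_\infty\le2vD^{-1/2}\|\epsilon\|_\infty$, and (\ref{dec}) gives
$$\|\Delta\|^2\le Cv\|\epsilon\|_\infty t^{1-\nu}+C\|\Delta\|t^{-\nu}.$$
With $t=v^{-1/(1+\nu)}$, we get $\EE\|\Delta\|^2\le Cv^{2a_0}\log2n$. We may also use the estimator $0$ or the raw data. Up to a factor $C\sqrt{\log2n}$, the risk for $z$ is therefore at most
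\begin{equation}\label{riskz}
\min\big(1,\,v^{a_0},\,v\sqrt D\big)\le D^{\gamma_0/2}v^a.
\end{equation}
This inequality is clear if $a\le a_0$. Otherwise, take the geometric mean of the last two terms with weights $1-\gamma_0$ and $\gamma_0$. In case (i), (\ref{param}) and (\ref{riskz}) yield
\begin{equation}\label{blockrisk}
\R(\sigma)\le C\sqrt{\log2n}\;\sigma^a.
\end{equation}

We now prove (\ref{blockrisk}) in case (ii). For the component $hz$, it suffices that $hD^{\gamma_0/2}\le\sigma_0^a$. As $1-c/b=(b-a)/(b+\gamma)$, this follows from
$$(1-a)(b+\gamma)-(b-a)(1+\gamma_0)=(1-b)(a+\gamma_0)-(1-a)(\gamma_0-\gamma)\ge0.$$
The last inequality holds because $\gamma_0-\gamma\le(1-\kappa)a/2\le\nu(1-b)$ and $\nu(1-a)\le a$.

The vector $\Gamma z$ can be estimated by $\Gamma\hat z$ or by its own raw data. By (\ref{tie}), and up to the same logarithmic factor, the risk is at most $\min(v^{a_0}+\lambda,\,vk^{1/4})$. If $v\ge m^{-(1+\nu)/2}$, this is at most $2v^{a_0}\le2m^{\gamma_0/2}v^a$. Otherwise it is at most $2\min(\lambda,vk^{1/4})\le2\lambda^{1-a}k^{a/4}v^a$. By (\ref{gam}),
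$$m^{\gamma_0/2}\le\lambda^{1-a}k^{a/4}=m^{\gamma_0/2-a/4}D^{a/4}\le D^{\gamma/2}.$$
Multiplying by $r$ and using (\ref{param}), we obtain (\ref{blockrisk}).

\medskip\noindent{\bf Assembling the blocks.} Place the blocks with $\sigma_0=2^{-i}$, $i\ge1$, on disjoint sets of coordinates, and let $N^{(i)}$ be their norms. Let $\F$ be the set of signals whose indices satisfy $\sum_iN^{(i)}(z_i)^p\le1$. It is compact, convex and symmetric, and has type $p$. In case (i), the problem is diagonal.

Fix $0<\sigma<1$. The blocks with $2^{-ic}\le\sigma$ have total norm at most $C\sigma$, and we estimate them by $0$. There are at most $CL_\sigma$ other blocks, each with $\log2n\le CL_\sigma$. This gives the bounds on $\R$ and $\omega$ in (\ref{hard}). The bound on $\rho$ is (\ref{blocktest}) for the block with $\sigma/2<\sigma_0\le\sigma$. Finally, we shrink $\F$ by a constant factor so that it lies in the unit ball. By (\ref{basic}), this only affects the constants.

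\subsection{Proof of the upper bounds}

Fix a constant $C_0\ge1$. A symmetric random vector $\theta$, with values in a finite-dimensional section of $\F$, is called \emph{hidden} if
\begin{align}
\|T\Cov(\theta)T^*\|_{\rm HS}&\le C_0\sigma^2,\label{H1}\\
\EE\big\|\EE[T\theta|W]\big\|^2&\le C_0\sigma^2\big(1+I(\theta;W)\big)\quad\text{for every random vector }W.\label{H2}
\end{align}
Here $W$ may have any joint law with $\theta$, and HS stands for Hilbert--Schmidt. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{l:hidden}
For a suitable $C_0=C_0(\alpha,\beta)$ and every $0<r_0<\rho(\sigma)$, there is a hidden vector with $\EE\|\theta\|^2\ge r_0^2$.
\end{lemma}

\begin{lemma}\label{l:lin}
Let $S$ be a bounded symmetric random vector and $g$ a standard Gaussian vector, both finite-dimensional and defined on the same probability space. Let $B=\EE[Sg^*]$ and $0<\delta\le1/2$. There are a number $1\le K\le C\log(1/\delta)$, with $C$ absolute, and a pair $(S',g')$ with the same marginals as $(S,g)$, such that $I(S';g')\le I(S;g)$ and
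$$K\,\EE[S'|g']=Bg'+e,\qquad\EE\|Ue\|^2\le\delta^2\,\EE\|US\|^2\quad\text{for every linear map }U.$$
\end{lemma}

\subsubsection{Proof of Theorem \ref{t:up}}

Fix $0<r_0<\rho(\sigma)$ and take $\theta$ from Lemma \ref{l:hidden}. Let $\ell$ be the smallest integer such that $\ell\ge2$ and $2^\ell\ge\sigma^{-2}$.

\medskip\noindent{\bf Step 1: a hidden vector which is hard to compress.} Put
$$r^2=\EE\|\theta\|^2,\qquad D=\EE\|T\theta\|^2/\sigma^2\le\sigma^{-2}.$$
If $D>4C_0$, let $t=D/(2C_0r^2)$ and $Z=\sqrt t\,\theta+g_0$, where $g_0$ is an independent standard Gaussian vector on a finite-dimensional space containing $\theta$. Let $\theta^+=\EE[\theta|Z]$ and $M=\Cov(\theta-\theta^+)$. As in \cite{EM}, we use the two bounds
\begin{equation}\label{channel}
I(\theta;Z)\le\frac{tr^2}2=\frac D{4C_0},\qquad M\preceq\Cov\big(\theta-Z/\sqrt t\big)=t^{-1}{\rm Id}.
\end{equation}

The vector $\theta^+$ is hidden. It is symmetric, lies in $\F$, and satisfies $\Cov(\theta^+)\preceq\Cov(\theta)$, which gives (\ref{H1}). To check (\ref{H2}), realize $W$ so that it is independent of $(\theta,Z)$ given $\theta^+$. Then $\EE[\theta^+|W]=\EE[\theta|W]$ and $I(\theta;W)\le I(\theta^+;W)$. Furthermore, by (\ref{H2}) and (\ref{channel}),
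$$\EE\|T\theta^+\|^2/\sigma^2\le C_0+D/4\le D/2,\qquad\EE\|\theta^+\|^2=r^2-\tr M.$$

As long as $D>4C_0$ and $\tr M<r^2/\ell$, we replace $\theta$ by $\theta^+$ and update $r,D,t,Z,M$. This happens at most $\ell$ times. Since $(1-1/\ell)^\ell\ge1/4$, we end with $r\ge r_0/2$.

If we end with $D\le4C_0$, then (\ref{mod}) and (\ref{basic}) give $r_0\le C\min\{\omega(\sigma),\R(\sigma)\}$. This is covered by the term $m=D=1$ of (\ref{up}). From now on we assume that
$$D>4C_0,\qquad\tr M\ge r^2/\ell.$$
By (\ref{mod}),
\begin{equation}\label{one}
r\le\sqrt2\,\omega(\sigma\sqrt D).
\end{equation}

\noindent{\bf Step 2: coupling one copy with a Gaussian vector.} Group the positive eigenvalues of $M$ according to the intervals $]2^{-i}\tr M,\,2^{1-i}\tr M]$, $i\ge1$. For some $i$, the sum of the group is at least $\tr M/(2i^2)$. Let $E$ be the corresponding spectral subspace, $k$ its dimension, and $\mu=2^{-i}\tr M$. Then $k\ge2^{i-2}/i^2$, so $i\le C\log2k$.

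For the rest of the proof, $x\lesssim y$ means $x\le C\log^C(ek/\sigma)\,y$, with $C=C(\alpha,\beta,\tau)$. Since $\mu\le1/t$ by (\ref{channel}), we have
\begin{equation}\label{band}
r^2\lesssim k\mu,\qquad D\lesssim k.
\end{equation}

Let $\tilde\theta$ be drawn from the law of $\theta$ given $Z$, independently of $(\theta,g_0)$ given $Z$. It has the law of $\theta$, and
$$\EE[\tilde\theta g_0^*]=\EE\big[\theta^+(Z-\sqrt t\,\theta)^*\big]=\sqrt t\,\big(\Cov(\theta)-\Cov(\theta^+)\big)=\sqrt t\,M.$$
Moreover $I(\tilde\theta;g_0)\le I(\tilde\theta;Z)=I(\theta;Z)\le D$.

Put $v=\sqrt t\,\mu$. Apply Lemma \ref{l:lin} to $\tilde\theta$ and to the projection of $g_0$ on $E$, with $\delta=\min\{1/2,\,v\sqrt k/(4r)\}$. By (\ref{band}) and $tr^2\ge2$, we have $\delta^{-1}\lesssim\sqrt k$, so $K\lesssim1$. We obtain a pair $(\theta',g')$, where $\theta'$ has the law of $\theta$ and $g'$ is standard Gaussian on $E$. The function $\psi(g')=K\,\EE[\theta'|g']=\sqrt t\,Mg'+e$ satisfies
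\begin{equation}\label{psi}
\EE\ip{\psi(g')}{g'}\ge\frac34vk,\qquad\big(\EE\|\psi(g')\|^2\big)^{1/2}\le3v\sqrt k,\qquad I(\theta';g')\le D.
\end{equation}

\noindent{\bf Step 3: coupling many independent copies with the same vector.} Let $m$ be the smallest integer with $m\ge k/(72D)$. By (\ref{band}),
\begin{equation}\label{kmD}
k\le72\,mD\lesssim k.
\end{equation}
Let $g$ be standard Gaussian on $E$. We construct $\theta_1,\dots,\theta_m$ successively, so that $I(g;\theta_1,\dots,\theta_i)\le iD$.

Suppose that $\theta_{<i}=(\theta_1,\dots,\theta_{i-1})$ has been constructed. Talagrand's inequality \cite{Tal} states that the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice their Kullback divergence. Apply it to the law of $g$ given $\theta_{<i}$, with a measurable choice of optimal couplings. This gives a standard Gaussian vector $g_i$ on $E$, independent of $\theta_{<i}$, such that
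$$\EE\|g-g_i\|^2\le2I(g;\theta_{<i})\le2(m-1)D\le k/36.$$
Using new randomness, draw $\theta_i$ from the law of $\theta'$ given $g'=g_i$. The pair $(\theta_i,g_i)$ is independent of $\theta_{<i}$ and has the law of $(\theta',g')$. Hence $I(g;\theta_i\,|\,\theta_{<i})\le I(g_i;\theta_i)\le D$, and the induction continues.

The $\theta_i$ are independent copies of $\theta$. By (\ref{psi}),
$$K\,\EE\ip{\theta_i}g=\EE\ip{\psi(g_i)}g\ge\frac34vk-3v\sqrt k\cdot\frac{\sqrt k}6=\frac{vk}4.$$
Let $S=\theta_1+\dots+\theta_m$. Since $vk=\sqrt t\,k\mu\gtrsim r\sqrt D$ and $m\sqrt D\gtrsim\sqrt{mk}$, we get
\begin{equation}\label{S}
\EE\ip Sg\gtrsim r\sqrt{mk},\qquad\Cov(S)=m\Cov(\theta),\qquad\EE\|S\|_\F\le\tau m^{1/p}.
\end{equation}
The last bound follows from the type inequality and the symmetry of $\theta$.

\medskip\noindent{\bf Step 4: a nearly Gaussian vector in the class.} Let $B=\EE[Sg^*]$. Its rank is at most $k$, and $BB^*\preceq\Cov(S)$ by Bessel's inequality. Therefore (\ref{H1}) gives
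\begin{equation}\label{TB}
\EE\|TBg\|^2=\tr(TBB^*T^*)\le\sqrt k\,\|TBB^*T^*\|_{\rm HS}\le C_0\sigma^2m\sqrt k.
\end{equation}
Also $\EE\ip{Bg}g=\EE\ip Sg$. Apply Lemma \ref{l:lin} to $(S,g)$ with
$$\delta=\min\Big\{\frac1{\sqrt D},\ \frac{\EE\ip Sg}{2r\sqrt{mk}}\Big\}.$$
Again $K\lesssim1$. We still write $g$ for the Gaussian vector of the new pair, and we put $y=\EE[S'|g]$. By (\ref{S}), (\ref{TB}) and the choice of $\delta$,
$$\EE\ip yg\ge\zeta r\sqrt{mk},\qquad\EE\|Ty\|^2\le C\sigma^2m\sqrt k,$$
for some $\zeta\le1$ with $\zeta\gtrsim1$. By Jensen's inequality,
$$\EE\|y\|^2\le mr^2,\qquad\EE\|Ty\|^2\le\sigma^2mD,\qquad\EE\|y\|_\F\le\tau m^{1/p}.$$
Let $\Theta=48\zeta^{-4}\tau m^{1/p}$. The event $\{\|y\|_\F>\Theta\}$ has probability at most $\zeta^4/48$. Since $\EE\|g\|^4\le3k^2$, H\"older's inequality bounds its contribution to $\EE\ip yg$ by $\zeta r\sqrt{mk}/2$. Define
$$x=\Theta^{-1}y\,{\bf1}_{\{\|y\|_\F\le\Theta\}},\qquad\lambda=m^{-\nu/2}=m^{1/2-1/p}.$$
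Then $x$ is a function of $g$ with values in $\F$. With $u$ as in the theorem, (\ref{kmD}) gives
\begin{equation}\label{x}
\EE\|x\|^2\le\lambda^2r^2,\qquad\EE\ip xg\gtrsim\lambda r\sqrt k,\qquad\EE\|Tx\|^2\lesssim u^2.
\end{equation}

\noindent{\bf Step 5: conclusion.} By the Cauchy--Schwarz inequality, $\EE\|x\|^2\gtrsim\lambda^2r^2$. So (\ref{mod}) yields
\begin{equation}\label{two}
\lambda r\lesssim\omega(u).
\end{equation}
Now use $x$ as a prior for estimation at noise level $s$. Let $Y=Tx+s\epsilon$ and $\hat x=\EE[x|Y]$. The Kullback divergence of a law from the standard Gaussian law is at least half the squared norm of its mean. Hence
$$\EE\|\EE[g|Y]\|^2\le2I(g;Y)\le\EE\|Tx\|^2/s^2.$$
Since the Bayes risk is at most the minimax risk,
$$\EE\ip xg=\EE\ip{x-\hat x}g+\EE\ip{\hat x}{\EE[g|Y]}\le\sqrt k\,\R(s)+\lambda r\,\frac{(\EE\|Tx\|^2)^{1/2}}s.$$
By (\ref{x}), there is $s\lesssim u/\sqrt k$ for which the last term is at most half the left side. With (\ref{basic}) and (\ref{kmD}), this gives
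\begin{equation}\label{three}
\lambda r\lesssim\R\big(u/\sqrt{mD}\big).
\end{equation}
Finally, $\log(ek/\sigma)\le C\log(em/\sigma)$, because $k\le72m\sigma^{-2}$. Inequality (\ref{up}) follows from (\ref{one}), (\ref{two}) and (\ref{three}) when $r_0$ increases to $\rho(\sigma)$.

\medskip\noindent{\bf The diagonal case.} Partition the coordinates into the bands $\{j:2^{-i}<T_j\le2^{1-i}\}$, $1\le i\le\ell$, and a remainder on which $T_j\le\sigma$. Coordinate projections commute with $T$ and map $\F$ into itself, so they map hidden vectors to hidden vectors. Before Step 1, we may therefore assume that $\theta$ is supported on one of these $\ell+1$ sets, at the cost of a factor $\sqrt{\ell+1}$ in $r_0$.

On the remainder, $D\le1$ and Step 1 concludes. On the $i$-th band, all the vectors constructed above stay in the band. By (\ref{x}),
$$\lambda^2\sigma^2D\le4^{1-i}\lambda^2r^2\lesssim4^{-i}\,\EE\|x\|^2\le\EE\|Tx\|^2\lesssim\lambda^2\sigma^2\sqrt{mD}.$$
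Thus $D\lesssim m$, and (\ref{one}) gives $r\lesssim\omega(\sigma\sqrt m)$. As $u/\sqrt{mD}\le\sigma m^{-1/p}$, (\ref{three}) completes the proof of (\ref{updiag}).

\subsubsection{Proof of Corollary \ref{c:up}}

If $\gamma_0=0$, then $\cg=\cd=a$ and the result is (\ref{basic}). Assume that $\gamma_0>0$. Up to the factor $C_1$, the three terms in (\ref{up}) are bounded by
$$\sigma^bD^{b/2},\qquad\sigma^b\big(m^{1/\kappa}D\big)^{b/4},\qquad\sigma^a/\Psi,\qquad\text{where }\ \Psi=m^{\gamma_0/2}\max(1,D/m)^{a/4}.$$
By the third bound, the values $m\ge\sigma^{-4/\gamma_0}$ contribute at most $C\sigma$ to the supremum. For the other values, $\log(em/\sigma)\le CL_\sigma$. It remains to bound the minimum $w$ of the three expressions.

Write $w=\sigma^bQ^{b/2}$, so that $D\ge Q$ and $m^{1/\kappa}D\ge Q^2$. If $\gamma_0\le a/2$, then
$$\Psi\ge m^{\gamma_0/2}(D/m)^{\gamma_0/2}\ge Q^{\gamma_1/2}.$$
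If $\gamma_0>a/2$, put $s=\kappa(\gamma_0/2-a/4)\in[0,a/4]$. Then
$$\Psi\ge m^{\gamma_0/2-a/4}D^{a/4}=\big(m^{1/\kappa}D\big)^sD^{a/4-s}\ge Q^{s+a/4}=Q^{\gamma_1/2}.$$
In both cases $w\le\sigma^aQ^{-\gamma_1/2}$. Eliminating $Q$ gives $w^{b+\gamma_1}\le\sigma^{b(a+\gamma_1)}$, that is, $w\le\sigma^{\cg}$.

In the diagonal case, the minimum in (\ref{updiag}) is at most $C_1\min(\sigma^bm^{b/2},\sigma^am^{-\gamma_0/2})\le C_1\sigma^{\cd}$. Large values of $m$ are handled as before.

\subsection{Proof of Theorem \ref{t:main}}

Suppose that a problem of type $p$ has exponents $(a,b,c)$. Corollary \ref{c:up} applies with $a-\delta$ and $b-\delta$ for every small $\delta>0$. By continuity, $c\ge\cg(a,b)$, and $c\ge\cd(a,b)$ if the problem is diagonal. Inequality (\ref{basic}) gives $c\le b$, and Proposition \ref{p:low} gives $c(1+a)/2\le a$.

Conversely, let $(a,b,c)$ satisfy the condition. We combine three problems of type $p$.
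\begin{enumerate}
\item Since $\cg(b,b)=b$, there is $a'\in[a,b]$ with $\cg(a',b)=c$. Take the problem of Theorem \ref{t:low}(ii) for $(a',b)$. It satisfies $\R\le\sigma^{a+o(1)}$ and $\omega\le\sigma^{b+o(1)}$. By Theorem \ref{t:low} and Corollary \ref{c:up}, it has $\rho=\sigma^{c+o(1)}$.
\item Take $T_j=2^{-(1-b)j}$ and the ellipsoid $\sum4^{bj}\theta_j^2\le1$. Its axes show that $\omega(\sigma)\ge(\sigma/2)^b$ for $\sigma<1$. Estimating the first $\lceil\log_2(1/\sigma)\rceil$ coordinates gives $\R(\sigma)\le CL_\sigma\sigma^b$. By (\ref{basic}), the exponents are $(b,b,b)$.
\item If $a<1$, take $T=I$ and the ellipsoid $\sum j^{2s}\theta_j^2\le1$, with $2s/(2s+1)=a$. Its exponents are the classical ones, $(a,1,2a/(1+a))$; see \cite{Ing,Bar}. If $a=1$, this problem is omitted.
\end{enumerate}
Consider the direct sum of the operators and the product of the classes, divided by $\sqrt3$. This class has type $p$. Up to constants, each of $\R$, $\omega$ and $\rho$ lies between the maximum and the sum of the corresponding quantities for the components. For the upper bound on $\rho$, we test each component at level $\alpha/3$, which does not affect the upper bounds above. The exponents are therefore $(a,b,c)$.

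If $c\ge\cd(a,b)$, we use $\cd$ and Theorem \ref{t:low}(i) for the first component. The resulting problem is diagonal.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{l:hidden}.} The first part is a variant, for the Kullback divergence, of Theorem 2 in Zheng and Wang \cite{ZW}. The choice of prior comes from \cite{GHK}. Reverse hypercontractivity is also used to amplify tests in \cite{NW}.

No level-$\alpha$ test has power $1-\beta$ on all of $\{\theta\in\F:\|\theta\|\ge r_0\}$. By weak$^*$ compactness of the set of tests in $L_\infty(\PP_0)$, the same holds for some finite subset $\F_0$, which we may take symmetric. We project the data on the span of $T\F_0$. Let $\epsilon'$ be an independent copy of the noise, and put
$$Y'=\frac{Y+\sigma\epsilon'}{\sqrt2\,\sigma}=\frac{T\theta}{\sqrt2\,\sigma}+\frac{\epsilon+\epsilon'}{\sqrt2}.$$
Choose a prior on $\F_0$ which minimizes the Kullback divergence $\mathcal K$ of the law of $Y'$ from the standard Gaussian law. By convexity, it can be chosen symmetric. Let $F$ be the corresponding likelihood ratio. Differentiating $\mathcal K=\EE_0[F\log F]$ in the direction of a point mass gives
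$$\EE_\theta\log F(Y')\ge\mathcal K\qquad\text{for all }\theta\in\F_0.$$
The differentiation is justified because all likelihood ratios of priors on $\F_0$ lie between $e^{-C(1+\|y\|)}$ and $e^{C(1+\|y\|)}$, for a constant depending on $\F_0$ and $\sigma$.

Borell's reverse hypercontractive inequality \cite{Bor}, with exponents $0$ and $-1$, states the following. If $g,g'$ are standard Gaussian vectors with correlation $1/\sqrt2$, and $f>0$ has an integrable logarithm, then
$$\EE\Big[\frac1{\EE[f(g')|g]}\Big]\le\exp\big(-\EE\log f(g')\big).$$
The statistic $V=\EE[F(Y')|Y]$ therefore satisfies $\EE_0V=1$ and $\EE_\theta V^{-1}\le e^{-\mathcal K}$ on $\F_0$. The test which rejects when $V>1/\alpha$ has level $\alpha$, and its error of the second kind on $\F_0$ is at most $e^{-\mathcal K}/\alpha$. Hence $\mathcal K<\log(1/(\alpha\beta))$.

Let $\theta$ be drawn from this prior, with the noise independent of $(\theta,W)$. The average divergence of the law of $Y'$ given $W$ from the standard Gaussian law is $\mathcal K+I(Y';W)\le\mathcal K+I(\theta;W)$. It is at least
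$$\tfrac12\,\EE\|\EE[Y'|W]\|^2=\EE\|\EE[T\theta|W]\|^2/(4\sigma^2).$$
This proves (\ref{H2}).

Finally, let $Q=T\Cov(\theta)T^*/(2\sigma^2)$, which we may assume nonzero. Put $A=Q/\|Q\|_{\rm HS}$ and $\phi(y)=(\ip{Ay}y-\tr A)/4$. For a standard Gaussian vector $g$, we have $\log\EE e^{\phi(g)}\le1/8$, because $-\frac12\log(1-2s)-s\le2s^2$ for $0\le s\le1/4$. The variational formula for the divergence gives
$$\|Q\|_{\rm HS}/4=\EE\phi(Y')\le\mathcal K+1/8,$$
which proves (\ref{H1}).

\bigskip\noindent{\bf Proof of Lemma \ref{l:lin}.} We turn Pisier's argument for bounding the projection on the first chaos (see \cite{Pis}) into a coupling. Choose an integer $1\le q\le C\log(1/\delta)$ with $q2^{-q}\le\delta$. By Bernstein's inequality, polynomials of degree at most $q$ satisfy $|P'(0)|\le2q\sup_{[-1/2,1/2]}|P|$. The Hahn--Banach theorem then provides a signed measure $\mu$ on $[-1/2,1/2]$, of total variation $K\le2q$, such that
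$$\int t^i\,d\mu(t)={\bf1}_{\{i=1\}},\qquad0\le i\le q.$$
In particular $K\ge1$, and $|\int t^i\,d\mu|\le\delta$ for $i>q$.

Draw $t$ from $|\mu|/K$, independently of $(S,g)$, and let $\varsigma=(d\mu/d|\mu|)(t)\in\{-1,1\}$. With a new standard Gaussian vector $\tilde g$, put
$$S'=\varsigma S,\qquad g'=tg+\sqrt{1-t^2}\,\tilde g.$$
Since $S$ is symmetric, each of $S'$ and $g'$ has the required law and is independent of $t$. Hence
$$I(S';g')\le I(S',t;g')=I(S';g'\,|\,t)\le I(S;g).$$
Let $\EE[S|g]=\sum_{i\ge0}H_i(g)$ be the decomposition into Wiener chaoses, so that $H_1(g)=Bg$. By Mehler's formula, $\EE[S|g',t]=\sum_it^iH_i(g')$. Therefore
$$K\,\EE[S'|g']=Bg'+\sum_{i>q}\Big(\int t^i\,d\mu\Big)H_i(g').$$
The bound on the remainder follows from the orthogonality of the chaoses and Jensen's inequality.

\begin{thebibliography}{99}
\bibitem{APV} Abdalla, P., Paouris, G. and Vershynin, R. (2026) {\it On the geometry of Gaussian mean shift detection}, arXiv:2611.14264.
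\bibitem{Bar} Baraud, Y. (2002) {\it Non-asymptotic minimax rates of testing in signal detection}, Bernoulli, {\bf 8}, 577--606.
\bibitem{Bor} Borell, C. (1982) {\it Positivity improving operators and hypercontractivity}, Math. Z., {\bf 180}, 225--234.
\bibitem{Do94} Donoho, D. (1994) {\it Statistical estimation and optimal recovery}, Ann. Statist., {\bf 22}, 238--270.
\bibitem{Do95} Donoho, D. (1995) {\it Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition}, Appl. Comput. Harmon. Anal., {\bf 2}, 101--126.
\bibitem{EM} El Alaoui, A. and Montanari, A. (2022) {\it An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory, {\bf 68}.
\bibitem{GP} Gerber, P. R. and Polyanskiy, Y. (2024) {\it Likelihood-free hypothesis testing}, IEEE Trans. Inform. Theory, {\bf 70}.
\bibitem{Gor} Gordon, Y. (1985) {\it Some inequalities for Gaussian processes and applications}, Israel J. Math., {\bf 50}, 265--289.
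\bibitem{GHK} Gr\"unwald, P., de Heide, R. and Koolen, W. (2024) {\it Safe testing}, J. R. Stat. Soc. Ser. B, {\bf 86}.
\bibitem{Ing} Ingster, Yu. I. (1993) {\it Asymptotically minimax hypothesis testing for nonparametric alternatives I, II, III}, Math. Methods Statist., {\bf 2}, 85--114, 171--189, 249--268.
\bibitem{ILM} Ingster, Yu. I., Laurent, B. and Marteau, C. (2014) {\it Signal detection for inverse problems in a multidimensional framework}, arXiv:1402.4773.
\bibitem{ISS} Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012) {\it Minimax signal detection in ill-posed inverse problems}, Ann. Statist., {\bf 40}, 1524--1549.
\bibitem{JP} Jia, Z. and Polyanskiy, Y. (2025) {\it Testing and estimation in orthosymmetric Gaussian sequence model}, arXiv:2507.16734.
\bibitem{LLM} Laurent, B., Loubes, J.-M. and Marteau, C. (2009) {\it Non asymptotic minimax rates of testing in signal detection with heterogeneous variances}, arXiv:0912.2423.
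\bibitem{LS} Lepski, O. V. and Spokoiny, V. G. (1999) {\it Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative}, Bernoulli, {\bf 5}, 333--358.
\bibitem{LN} Li, Y. and Neykov, M. (2023) {\it Robust signal detection with quadratically convex orthosymmetric constraints}, arXiv:2308.13036.
\bibitem{LP} Lions, J.-L. and Peetre, J. (1964) {\it Sur une classe d'espaces d'interpolation}, Publ. Math. IH\'ES, {\bf 19}, 5--68.
\bibitem{MM} Marteau, C. and Math\'e, P. (2013) {\it General regularization schemes for signal detection in inverse problems}, arXiv:1304.0943.
\bibitem{NW} Nagda, A. and Wein, A. S. (2026) {\it From weak to strong testing in Gaussian models}, arXiv:2609.36050.
\bibitem{Pis} Pisier, G. (1989) {\it The volume of convex bodies and Banach space geometry}, Cambridge University Press.
\bibitem{Tal} Talagrand, M. (1996) {\it Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., {\bf 6}, 587--600.
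\bibitem{ZW} Zheng, Z. and Wang, Y. {\it Adaptive minimax detection of heterogeneous Gaussian blocks}, arXiv:2612.47594.
\end{thebibliography}
\end{document}
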